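\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\SCV}{\mathrm{SCV}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Uniformly Bounded Relative Error for the Outage Probability of GSC/MRC Systems under Rician Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the outage probability of a receiver that combines the $m$ strongest of $M$ Rician branches. Known importance sampling estimators have bounded relative error as the threshold $\gamma$ vanishes with all other parameters fixed. We construct an unbiased estimator whose relative variance is at most $5$ for every $M$, $m$, threshold, mean and nonsingular covariance, and is $\Oh(\gamma^2)$ as $\gamma\to0$ for a fixed channel. We count special functions at unit cost and omit factors polylogarithmic in the parameters. For independent branches, a sample then takes $\Oh(M)$ operations after an $\Oh(M^2)$ set-up, and the channel can be drawn exactly, conditionally on outage, in $\Oh(M^{5/2})$ expected operations. For correlated branches, a sample takes $\Oh(\kappa M^{7/2})$ expected operations after one eigendecomposition and one convex program, where $\kappa$ is the condition number of the correlation matrix. In contrast, for $m=1$ or $m=M/2$ and small thresholds, importance sampling with any Gaussian proposal has a relative variance exponential in $M$. The results are theoretical, and the constants in the operation counts are not optimized.
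\end{abstract}

\section{Introduction}

A receiver with $M$ antennas and only $m$ radio frequency chains can select its $m$ strongest branches and apply maximum ratio combining (MRC) to them. This scheme is known as generalized selection combining (GSC), or GSC/MRC \cite{alouini}. An outage occurs when every set of $m$ branches has total power below a threshold. The outage event is therefore an intersection of $\binom Mm$ quadratic constraints on the channel.

Small outage probabilities (OPs) call for variance reduction. Ben Rached et al.\ \cite{benrached} gave a universal importance sampling (UIS) estimator with bounded relative error (BRE) for independent branches. For Rician fading, Ghazal, Ben Rached and Al-Naffouri \cite{ghazal} introduced partition importance sampling (PIS) and adapted exponential twisting and cross-entropy (CE). Their most general result is that their twisting estimator for correlated channels (ETC) has BRE for any mean and any nonsingular covariance. An extended version \cite{ghazal2} proves BRE for the CE optimizer and for the exact twisting of the total power (ETQ). It also gives a control variate under which the relative variance vanishes as the correlation matrix approaches rank one. Shen \cite{shen} twists the total power for selection combining over many correlated Rayleigh ports.

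These BRE results concern a vanishing threshold, with the array and the channel law fixed. The bound proved for ETC grows at least exponentially with $M$ and with the line-of-sight (LOS) power. The experiments of \cite{ghazal} also show losses for strong LOS components and for small $m/M$. A different route is general-purpose log-concave integration \cite{kook}. It gives a relative accuracy $\varepsilon$ with high probability from about $M^3/\varepsilon^2$ evaluations of the integrand after a rounding step, but it does not provide an unbiased estimator.

In this paper, we (i) propose window importance sampling (WIS) for independent branches with arbitrary means and scattering powers, and prove that its relative variance is $\Oh(\ln M)$ uniformly in all other parameters, at a nearly linear cost per sample; (ii) derive from it an exact sampler of an independent channel conditioned on outage; (iii) extend WIS to any nonsingular covariance, with relative variance below $5$, at a cost polynomial in $M$ and nearly linear in the condition number of the correlation matrix; (iv) strengthen BRE to vanishing relative error in the small-threshold regime of \cite{ghazal}; and (v) prove lower bounds exponential in $M$ for all Gaussian proposals when $m\in\{1,M/2\}$, and for PIS when $m=M/2$. The operation counts hold after a one-time set-up. They do not depend on $m$, and are polylogarithmic in the Rician factors and the threshold. Theorem~\ref{thm:main} collects the upper bounds.

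Section~\ref{sec:problem} fixes the model and the notation. Sections~\ref{sec:ind} and~\ref{sec:cor} treat independent and correlated fading. Section~\ref{sec:compare} compares the guarantees with earlier ones, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

Let $M\ge2$, $1\le m\le M$ and $\gamma>0$. The channel is $\bm h\sim\CN(\bm\mu,\bm\Sigma)$, where $\bm\Sigma$ is nonsingular with diagonal entries $\sigma_i^2$. Write $X_i=|h_i|^2$, and let $X^{(1)}\ge\dots\ge X^{(M)}$ be the ordered powers. The outage event and the OP are
\begin{equation}
\mathcal S=\Big\{H(\bm X):=\sum_{l=1}^mX^{(l)}\le\gamma\Big\},\qquad P=\Prb(\mathcal S).
\end{equation}
We measure an unbiased estimator $\hat\ell$ by its squared coefficient of variation, $\SCV(\hat\ell)=\var(\hat\ell)/P^2$. An average of $\lceil\SCV/\varepsilon^2\rceil$ independent copies has relative root mean square error at most $\varepsilon$. BRE means that $\limsup_{\gamma\to0}\SCV<\infty$.

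Let $\bm R$ be the correlation matrix, and put
\begin{equation}
\kappa=\frac{\lambda_{\max}(\bm R)}{\lambda_{\min}(\bm R)},\qquad
K_{\max}=\max_i\frac{|\mu_i|^2}{\sigma_i^2},\qquad
\Lambda=M\kappa\,(1+K_{\max})\Big(1+\frac{\gamma}{\sigma_{\min}^2}\Big),
\end{equation}
where $\sigma_{\min}=\min_i\sigma_i$. The quantity $\Lambda$ enters the costs only through its logarithm, and it stays bounded as $\gamma\to0$.

Costs are counted in exact real arithmetic. Each of the following is one operation: an arithmetic operation or comparison; an evaluation of an elementary function, of the Bessel function $I_0$, or of a non-central chi-square distribution function or its inverse; and a uniform, Gaussian or von Mises draw. In operation counts, $\Oh(\cdot)$ hides only absolute constants.

The power $X_i$ has distribution function $F_i$ and density
\[
f_i(x)=\sigma_i^{-2}e^{-(x+|\mu_i|^2)/\sigma_i^2}\,I_0\big(2|\mu_i|\sqrt x/\sigma_i^2\big),\qquad x\ge0.
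\]
We have $I_0(2\sqrt x)=\prod_{l}(1+4x/j_{0,l}^2)$, where $j_{0,l}$ are the positive zeros of $J_0$. Hence $\ln I_0(2\sqrt x)$ is concave and increasing, and its slope at zero is $1$. It follows that $f_i$ is log-concave and that
\begin{equation}\label{eq:slope}
|(\ln f_i)'|\le a:=(1+K_{\max})/\sigma_{\min}^2,\qquad M(1+a\gamma)\le\Lambda .
\end{equation}

We use three standard facts.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave \cite{prekopa}.
\item[(F2)] A log-concave density $g$ on $\mathbb R$ with standard deviation $s$ satisfies $\|g\|_\infty\le1/s$, and has mass at least $1/e$ on each side of its mean \cite[Lemmas 5.4 and 5.5]{lv}. Like any density, it satisfies $\|g\|_\infty\ge1/(\sqrt{12}\,s)$.
\item[(F3)] Under a density proportional to $e^{-\Phi}$ on a convex set, with $\nabla^2\Phi\succeq\bm\Theta\succ0$, we have $\var(\varphi)\le\E\langle\nabla\varphi,\bm\Theta^{-1}\nabla\varphi\rangle$ for smooth $\varphi$ \cite{bl}.
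\end{itemize}

\section{Estimation Methods: Independent Fading}\label{sec:ind}

In this section $\bm\Sigma$ is diagonal. The means and the scattering powers are arbitrary.

\subsection{The Outage Window}

The sum of the $m$ largest coordinates has the well-known representation \cite{ru,ot}
\begin{equation}\label{eq:L}
H(\bm x)=\min_{t\ge0}L(t,\bm x),\qquad L(t,\bm x)=mt+\sum_{i=1}^M(x_i-t)_+,
\end{equation}
and the minimum is attained at $t=x^{(m)}$. Let $\tau=\gamma/m$. We call the interval
\[
W(\bm x)=\{t\ge0:L(t,\bm x)\le\gamma\}\subset[0,\tau]
\]
the \emph{window} of $\bm x$. Let $\nu(\bm x)$ be its length, and let $N(\bm x)$ be the number of indices $j$ with $x_j\in W(\bm x)$. Both vanish outside $\mathcal S$, whereas $1\le N\le M$ on $\mathcal S$.

Thus the intersection of $\binom Mm$ constraints is also the union of the $M$ events $\{X_j\in W(\bm X)\}$. Given $X_j$, each of these is a left-tail event for a sum of independent variables. We sample from the union and correct for multiple counting, as in \cite{karp,owen}. The count $N$ alone would give a variance bound of order $M$. We therefore also use the length $\nu$, in the way the size of an excursion set is used in \cite{adler}. The concavity of $\nu$ on $\mathcal S$ will reduce $M$ to $\ln(M+1)$.

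To treat both weights together, we add an index $j=0$ with $f_0\equiv1$. For $0\le j\le M$ and $0<t<\tau$, put $\mathcal I_j=\{1,\dots,M\}\setminus\{j\}$, $b=\gamma-mt$, $Y_i=(X_i-t)_+$, and
\[
\Psi_j(t)=f_j(t)\,\Prb\Big[\sum_{i\in\mathcal I_j}Y_i\le b\Big],\qquad P_j=\int_0^\tau\Psi_j(t)\,dt .
\]
Since $L$ is jointly convex, $\Psi_j$ is log-concave by (F1). By Fubini's theorem,
\begin{equation}\label{eq:Pj}
P_0=\E\,\nu(\bm X),\qquad \sum_{j=1}^MP_j=\E\,N(\bm X)\le MP .
\end{equation}

\subsection{Exponential Twisting at a Given Level}

Fix $j$ and $t$. For $\theta>0$, consider the twisted densities
\begin{equation}\label{eq:twist}
f_i(x)\,e^{-\theta(x-t)_+}/\phi_i,\qquad \phi_i=\E\,e^{-\theta Y_i}.
\end{equation}
Let $\bar y_i$ and $v_i$ be the mean and variance of $Y_i$ under \eqref{eq:twist}. For $\mathcal B\subset\mathcal I_j$, put
\[
\phi_{\mathcal B}=\prod_{i\in\mathcal B}\phi_i,\qquad
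s_{\mathcal B}^2=\theta^{-2}+\sum_{i\in\mathcal B}v_i,\qquad
s=s_{\mathcal I_j},\qquad
\bar y=\theta^{-1}+\sum_{i\in\mathcal I_j}\bar y_i .
\]
On each side of $t$, \eqref{eq:twist} is a multiple of a scaled non-central chi-square density. The $\chi^2_d(\lambda)$ densities satisfy $xf_{d,\lambda}=d\,f_{d+2,\lambda}+\lambda f_{d+4,\lambda}$. Hence $\phi_i$, $\bar y_i$, $v_i$ and a draw from \eqref{eq:twist} each take $\Oh(1)$ operations.

We choose $\theta=\theta(j,t)$ by bisection for the equation $\bar y=b$ on $[1/b,\ a+(M+1)/b]$, stopping as soon as
\begin{equation}\label{eq:stop}
|\bar y-b|\le s/50 .
\end{equation}
With this $\theta$, define the saddle-point approximation $\hat\Psi_j(t)=f_j(t)e^{\theta b}\phi_{\mathcal I_j}/(\theta s)$.

\begin{proposition}\label{prop:saddle}
The bisection stops after $\Oh(\ln\Lambda)$ steps, and $\Psi_j\le\hat\Psi_j\le10\Psi_j$. Moreover, for every nonempty $\mathcal B\subset\mathcal I_j$ and every real $y$,
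\begin{equation}\label{eq:block}
\Prb\Big[\sum_{i\in\mathcal B}Y_i\le y\Big]\le\frac{e^{\theta y}\phi_{\mathcal B}}{\theta s_{\mathcal B}} .
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:saddle}.\end{proof}

The level $t$ will be drawn from an \emph{$\eta$-envelope}, by which we mean a function $E_j\ge\hat\Psi_j$ on $(0,\tau)$ with $Z_j:=\int_0^\tau E_j\le\eta P_j$. The choice $E_j=\hat\Psi_j$ has $\eta=10$, but requires one-dimensional quadrature. A step function avoids quadrature at the price of a larger constant.

\begin{proposition}\label{prop:envelope}
For $\eta=3\cdot10^5$, piecewise constant $\eta$-envelopes $E_0,\dots,E_M$, with $\Oh(\ln\Lambda)$ pieces each, can be built deterministically in $\Oh(M^2\ln^2\Lambda)$ operations.
\end{proposition}
\begin{proof}See Appendix~\ref{app:envelope}.\end{proof}

All operation counts below refer to these envelopes.

\subsection{Window Importance Sampling}

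Put $Z_+=Z_1+\dots+Z_M$ and
\begin{equation}
D(\bm x)=\frac{\nu(\bm x)}{2Z_0}+\frac{N(\bm x)}{2Z_+}.
\end{equation}
Twisting alone leaves a factor $\theta s$ in the variance bound, and this factor is unbounded. Algorithm~\ref{alg:wis} removes it in two steps. First, the coordinate with the largest twisted variance is handled by conditioning, in the spirit of \cite{ak}. Second, two independent twisted vectors are drawn, and the first is turned into the second one coordinate at a time. The estimator averages over the intermediate vectors, with weights proportional to the variances. Recombining independent draws is also the idea behind product-form estimators \cite{kuntz}; here at most $M$ combinations are needed.

\begin{algorithm}
\caption{One sample of the WIS estimator}\label{alg:wis}
\begin{algorithmic}[1]
\STATE Take $j=0$ with probability $1/2$, and each $j\ge1$ with probability $Z_j/(2Z_+)$. Draw $t$ from $E_j/Z_j$ and compute $\theta(j,t)$.
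\STATE Let $k\in\mathcal I_j$ maximize $v_k$, and list $\mathcal I_j\setminus\{k\}$ as $i_1,\dots,i_n$. Set $p_0=(\theta^{-2}+v_k)/s^2$ and $p_r=v_{i_r}/s^2$ for $1\le r\le n$.
\STATE For each $i\in\mathcal I_j\setminus\{k\}$, draw $X_i'$ and $X_i''$ independently from \eqref{eq:twist}.
\FOR{$r=0,\dots,n$}
\STATE Form $\bm X^{[r]}$ with $X_i''$ in positions $i_1,\dots,i_r$, with $X_i'$ in positions $i_{r+1},\dots,i_n$, and with $t$ in position $j$ if $j\ge1$.
\STATE Set $S_r=\sum_{i\in\mathcal I_j\setminus\{k\}}(X_i^{[r]}-t)_+$ and $w_r=\mathbf 1_{\{S_r\le b\}}\,f_j(t)\,\phi_{\mathcal I_j\setminus\{k\}}\,e^{\theta S_r}F_k(t+b-S_r)$.
\STATE If $w_r>0$, draw $X_k^{[r]}$ afresh from $f_k$ truncated to $[0,t+b-S_r]$. Otherwise set $X_k^{[r]}=0$.
\ENDFOR
\RETURN $\displaystyle\hat\ell_{\rm WIS}=\frac1{E_j(t)}\sum_{r:\,w_r>0}\frac{p_rw_r}{D(\bm X^{[r]})}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:wis}
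Let $\bm\Sigma$ be diagonal. With any $\eta$-envelopes, $\hat\ell_{\rm WIS}$ is unbiased and
\begin{equation}
1+\SCV(\hat\ell_{\rm WIS})\le4\sqrt2\,\eta\ln(M+1)
\end{equation}
for all $m$, $\gamma$, $\bm\mu$ and $\sigma_1,\dots,\sigma_M$. One sample takes $\Oh(M\ln\Lambda)$ operations.
\end{proposition}
\begin{proof}See Appendix~\ref{app:wis}.\end{proof}

We write $\bar\ell_{\rm WIS}$ for the average of $\lceil4\sqrt2\,\eta\ln(M+1)\rceil$ independent samples, so that $\SCV(\bar\ell_{\rm WIS})\le1$. The same construction gives an acceptance-rejection sampler for the outage event itself.

\begin{proposition}\label{prop:exact}
Let $\bm\Sigma$ be diagonal. Once the envelopes are built, an exact draw of $\bm h$ conditioned on $\mathcal S$ takes $\Oh(M^{5/2}\ln\Lambda)$ expected operations.
\end{proposition}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

\section{Estimation Methods: Correlated Fading}\label{sec:cor}

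\subsection{Annealed Window Importance Sampling}

Assume $\kappa>1$. We start from a suitably centred independent channel and introduce the correlation gradually, by annealed importance sampling \cite{neal}. The moves are a variant of the proximal sampler \cite{lst,ccsw}. That sampler needs exact draws from an isotropic Gaussian restricted to the set of interest, which Proposition~\ref{prop:exact} provides for any mean.

Put $\bm\Delta=\lambda_{\max}(\bm R)\operatorname{diag}(\sigma_i^2)$ and $\bm z=\bm\Delta^{-1/2}\bm h$. Then $\bm z\sim\CN(\bar{\bm\mu},\bm A^{-1})$, where $\bar{\bm\mu}=\bm\Delta^{-1/2}\bm\mu$ and $\bm I\preceq\bm A\preceq\kappa\bm I$. Let $\mathcal K$ be the outage set in these coordinates, which is a convex body. Let $U(\bm z)=(\bm z-\bar{\bm\mu})^H\bm A(\bm z-\bar{\bm\mu})$. Choose $\bm c\in\mathcal K$ such that $\bm g=\bm A(\bm c-\bar{\bm\mu})$ satisfies
\begin{equation}\label{eq:centre}
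2\re\bm g^H(\bm z-\bm c)\ge-1\qquad\text{for all }\bm z\in\mathcal K .
\end{equation}
The minimizer of $U$ over $\mathcal K$ satisfies this with $0$ in place of $-1$, so an approximate minimizer suffices. By \eqref{eq:L}, finding it is a convex program with $\Oh(M)$ variables and constraints. This program, the eigendecomposition of $\bm R$ and the formation of $(\kappa\bm I-\bm A)^{1/2}$ are carried out once and make up the set-up.

For $0\le\beta\le1$, let $\bm A_\beta=\bm I+\beta(\bm A-\bm I)$ and $\kappa_\beta=1+\beta(\kappa-1)$. Define the probability density
\[
\Pi_\beta(\bm y)=C_\beta^{-1}\exp\big(-2\re\bm g^H\bm y-\bm y^H\bm A_\beta\bm y\big),\qquad\bm y\in\mathcal K-\bm c .
\]
Expanding $U$ around $\bm c$ gives $P=\pi^{-M}\det(\bm A)e^{-U(\bm c)}C_1$. Completing the square gives $C_0=\pi^Me^{\|\bm g\|^2}P_{\rm ind}$, where $P_{\rm ind}$ is the OP of the independent channel $\CN(\bm\Delta^{1/2}(\bm c-\bm g),\bm\Delta)$. Hence
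\begin{equation}\label{eq:factor}
P=\det(\bm A)\,e^{\|\bm g\|^2-U(\bm c)}\,P_{\rm ind}\,\frac{C_1}{C_0}.
\end{equation}

Let $\bm G_\beta=(\kappa_\beta\bm I-\bm A_\beta)^{1/2}=\sqrt\beta\,(\kappa\bm I-\bm A)^{1/2}$. The Markov kernel $\mathcal G_\beta$ moves $\bm y$ to $\bm y'$ by drawing
\begin{equation}\label{eq:gibbs}
\bm\xi\sim\CN(\bm G_\beta\bm y,\bm I),\qquad
\bm y'\sim\CN\Big(\frac{\bm G_\beta\bm\xi-\bm g}{\kappa_\beta},\frac{\bm I}{\kappa_\beta}\Big)\ \text{conditioned on }\mathcal K-\bm c .
\end{equation}
In the original coordinates, both the second draw and a draw from $\Pi_0$ are draws of an independent channel conditioned on outage.

Set $T=\lceil21(M+1)(\kappa-1)(1+\ln\kappa)\rceil$ and $q(\bm y)=\bm y^H(\bm A-\bm I)\bm y$. Draw $\bm y_0$ from $\Pi_0$, and obtain $\bm y_n$ from $\bm y_{n-1}$ by one move of $\mathcal G_{n/T}$. Independently, compute the estimate $\bar\ell_{\rm WIS}$ of $P_{\rm ind}$. The annealed WIS (AWIS) estimator is
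\begin{equation}
\hat\ell_{\rm AWIS}=\det(\bm A)\,e^{\|\bm g\|^2-U(\bm c)}\,\bar\ell_{\rm WIS}\,V,\qquad
V=\exp\Big(-\frac1T\sum_{n=0}^{T-1}q(\bm y_n)\Big).
\end{equation}

\begin{proposition}\label{prop:awis}
For all $M$, $m$, $\gamma$, $\bm\mu$ and nonsingular $\bm\Sigma$ with $\kappa>1$, the estimator $\hat\ell_{\rm AWIS}$ is unbiased and $\SCV(\hat\ell_{\rm AWIS})\le2e-1$. After the set-up, one sample takes $\Oh(\kappa M^{7/2}\ln^3\Lambda)$ expected operations.
\end{proposition}
\begin{proof}See Appendix~\ref{app:awis}.\end{proof}

\subsection{Uniform Sampling of the Outage Set}

For small thresholds, a simpler method does better. It uses the classical change of variables from order statistics to spacings \cite{renyi}. Draw $\bm u$ uniformly from the simplex $\{u_i\ge0,\ \sum_{i=1}^Mu_i\le1\}$, and set
\begin{equation}\label{eq:spacings}
X^{(l)}=\gamma\sum_{i=l}^M\frac{u_i}{\min(i,m)},\qquad l=1,\dots,M .
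\end{equation}
Form $\bm h$ by assigning these powers to the antennas in uniformly random order, with independent uniform phases. With $\bm Q=\bm\Sigma^{-1}$, the uniform outage sampling (UOS) estimator is
\begin{equation}\label{eq:uos}
\hat\ell_{\rm UOS}=\frac{\gamma^Me^{-\bm\mu^H\bm Q\bm\mu}}{m!\,m^{M-m}\det\bm\Sigma}\;e^{-\bm h^H\bm Q\bm h}\,I_0\big(2|\bm\mu^H\bm Q\bm h|\big).
\end{equation}
Its deterministic factor is the known leading term of $P$ as $\gamma\to0$; see the discussion of the approximation of Song et al.\ in \cite{ghazal}. With $\|\bm Q\|$ the spectral norm, put
\begin{equation}\label{eq:omega}
\omega=\frac{M\gamma}{m}\big(\|\bm Q\|+\|\bm Q\bm\mu\|^2\big).
\end{equation}

\begin{proposition}\label{prop:uos}
For any mean and any nonsingular covariance, $\hat\ell_{\rm UOS}$ is unbiased and $\SCV(\hat\ell_{\rm UOS})\le\sinh^2(\omega/2)$. Given $\bm Q$ and $\det\bm\Sigma$, one sample takes $\Oh(M^2)$ operations, or $\Oh(M)$ if $\bm\Sigma$ is diagonal.
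\end{proposition}
\begin{proof}See Appendix~\ref{app:uos}.\end{proof}

\subsection{The Combined Estimator}

If $\omega\le3$, let $\hat\ell=\hat\ell_{\rm UOS}$. Otherwise, let $\hat\ell=\bar\ell_{\rm WIS}$ when $\bm\Sigma$ is diagonal, and $\hat\ell=\hat\ell_{\rm AWIS}$ when it is not.

\begin{theorem}\label{thm:main}
For every $M\ge2$, $1\le m\le M$, $\gamma>0$, $\bm\mu\in\mathbb C^M$ and nonsingular $\bm\Sigma$, the estimator $\hat\ell$ is unbiased and
\begin{equation}
\frac{\var(\hat\ell)}{P^2}\le\min\{5,\ \omega^2\},
\end{equation}
with $\omega$ as in \eqref{eq:omega}. After the set-up, one sample takes $\Oh(\kappa M^{7/2}\ln^3\Lambda)$ expected operations. If $\bm\Sigma$ is diagonal, the set-up takes $\Oh(M^2\ln^2\Lambda)$ operations and one sample takes $\Oh(M\ln M\ln\Lambda)$.
\end{theorem}
\begin{proof}
If $\omega\le3$, then $\sinh(\omega/2)\le\omega$ and $\sinh^2(\omega/2)\le\sinh^2(3/2)<5$. If $\omega>3$, then $2e-1<5<\omega^2$. Apply Propositions~\ref{prop:envelope}, \ref{prop:wis}, \ref{prop:awis} and~\ref{prop:uos}.
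\end{proof}

For a fixed channel, the SCV is thus $\Oh(\gamma^2)$ as $\gamma\to0$, and a sample then has the same order of cost as one of ETC. As $\|\bm\mu\|\to\infty$, a regime examined numerically in \cite{ghazal}, the SCV stays below $5$ and the cost grows only polylogarithmically in $\|\bm\mu\|$.

\section{Theoretical Comparison}\label{sec:compare}

The exponential dependence on $M$ cannot be removed from ETC, ETQ or PIS by a sharper analysis. Recall that, for $M=2m$, PIS samples conditionally on each half of the array having total power at most $\gamma$.

\begin{proposition}\label{prop:lower}
Fix $M$, $m$, $\bm\mu$ and nonsingular $\bm\Sigma$. Consider an importance sampling estimator, that is, the indicator of $\mathcal S$ times the likelihood ratio, whose proposal for $\bm h$ is any nondegenerate Gaussian law, possibly depending on $\gamma$. Then
\begin{equation}\label{eq:lower}
\liminf_{\gamma\to0}\,(1+\SCV)\ge m!\,m^{M-m}\Big(\frac{e\varsigma}{M}\Big)^M,\qquad
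\varsigma=\frac1{M+1}\sum_{i=1}^M\frac{i}{\min(i,m)} .
\end{equation}
This bound equals $(e/2)^M$ for $m=1$, and is at least $\frac25(25e/64)^m$ for $M=2m$, where $25e/64>1.06$. For $M=2m$ and $\bm\Sigma=\bm I$, PIS satisfies $1+\SCV\to m^m/m!$ as $\gamma\to0$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The bound \eqref{eq:lower} covers ETC, ETQ with any twisting parameter, and the Gaussian cross-entropy scheme of \cite{ghazal}. It does not cover control variates or the chi-square CE family. Table~\ref{tab:summary} summarizes the guarantees.

\begin{table}[ht]
\centering
\caption{Unbiased estimators. The work is for a fixed relative error, after the set-up and up to logarithms.}
\label{tab:summary}
\begin{tabular}{|c|c|c|c|c|}
\hline
Method & Covariance & SCV as $\gamma\to0$ & SCV bound uniform in $\bm\mu,\gamma$ & Worst-case work\\ \hline
PIS \cite{ghazal} & $\sigma^2\bm I$ & bounded & not established & at least exponential in $M$\\ \hline
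ETC, ETQ \cite{ghazal,ghazal2} & nonsingular & bounded & not established & at least exponential in $M$\\ \hline
Theorem~\ref{thm:main} & diagonal & $\Oh(\gamma^2)$ & $5$ & $M$\\ \hline
Theorem~\ref{thm:main} & nonsingular & $\Oh(\gamma^2)$ & $5$ & $\kappa M^{7/2}$\\ \hline
\end{tabular}
\end{table}

We also compare with general-purpose methods, again up to logarithms. Kook and Vempala \cite[Thm.~1.8]{kook} integrate a log-concave function in dimension $n$ to relative accuracy $\varepsilon$, with probability $3/4$, using $n^{7/2}+n^3/\varepsilon^2$ evaluations. For volumes of convex bodies, the first term has recently been removed \cite{liu}. In our problem, an evaluation takes of order $M$ operations for diagonal $\bm\Sigma$ and $M^2$ for dense $\bm\Sigma$. The second term alone therefore amounts to $M^4/\varepsilon^2$ and $M^5/\varepsilon^2$ operations. Theorem~\ref{thm:main} gives $M^2+M/\varepsilon^2$ in the first case, set-up included, and $\kappa M^{7/2}/\varepsilon^2$ in the second, after the set-up. The latter is an improvement when $\kappa$ is small compared with $M^{3/2}$. For larger $\kappa$ the general-purpose count is smaller, although it comes without unbiasedness.

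\section{Conclusion}\label{sec:conclusion}

We gave an unbiased estimator of the GSC/MRC outage probability whose relative variance is bounded by an absolute constant over all nonsingular Rician channels and vanishes with the threshold. The main step is to write the outage event as a union of $M$ left-tail events. This leads to a nearly linear cost per sample and an exact conditional sampler for independent branches, and the sampler in turn handles correlation.

Two limitations remain. The cost under correlation grows with $\kappa$, which is large for closely spaced antennas, and ETQ with its control variate \cite{ghazal2} may be preferable there. Also, the constant of Proposition~\ref{prop:envelope} is crude and we report no numerical experiments, so we make no claim about running times for small arrays.

\appendices

\section{Proof of Proposition~\ref{prop:saddle}}\label{app:saddle}

Let $F_{\mathcal B}(y)$ be the left side of \eqref{eq:block}. It is log-concave by (F1). Under the twisted law, add to $\sum_{i\in\mathcal B}Y_i$ an independent exponential variable of rate $\theta$. The result has variance $s_{\mathcal B}^2$ and the log-concave density
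\[
g_{\mathcal B}(y)=\theta e^{-\theta y}F_{\mathcal B}(y)/\phi_{\mathcal B}.
\]
By (F2), $g_{\mathcal B}\le1/s_{\mathcal B}$, which is \eqref{eq:block}.

Let $g=g_{\mathcal I_j}$, with distribution function $G$ and mean $\bar y$. Then $\Psi_j(t)=s\,g(b)\,\hat\Psi_j(t)\le\hat\Psi_j(t)$. Since $G$ and $1-G$ are log-concave, $g/G$ is nonincreasing and $g/(1-G)$ is nondecreasing. Hence $g(b)\ge G(b)g(y)$ for $y\ge b$, and $g(b)\ge(1-G(b))g(y)$ for $y\le b$. By (F2) and \eqref{eq:stop}, both $G(b)$ and $1-G(b)$ are at least $1/e-1/50$. Therefore
\[
s\,g(b)\ge\frac{1/e-1/50}{\sqrt{12}}>\frac1{10}.
\]

It remains to count the bisection steps. We have $d\bar y/d\theta=-s^2<0$, and $\bar y\ge b$ at $\theta=1/b$. Let $\theta_+=a+(M+1)/b$. By \eqref{eq:slope}, for $\theta>a$ the twisted law of $Y_i$ given $Y_i>0$ is stochastically smaller than the exponential law of rate $\theta-a$. So $\bar y\le(M+1)/(\theta_+-a)=b$ at $\theta_+$, and the bracket contains the root $\theta^*$.

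A density on $[0,\infty)$ bounded by $1/s$ has mean at least $s/2$. Thus $d(1/\bar y)/d\theta=s^2/\bar y^2\le4$. If $\theta$ lies in the bracket and $|\theta-\theta^*|\le1/(400b^2\theta_+)$, then $|b/\bar y-1|\le1/(100b\theta_+)\le1/2$. This gives $\bar y\le2b$ and
\[
|\bar y-b|\le\frac1{50\theta_+}\le\frac s{50}.
\]
Since $b\theta_+\le a\gamma+M+1\le2\Lambda$, the bisection reaches this accuracy in $\Oh(\ln\Lambda)$ steps.

\section{Proof of Proposition~\ref{prop:envelope}}\label{app:envelope}

Fix $j$ and drop it from $\Psi_j$, $\hat\Psi_j$ and $E_j$.

\emph{Step 1: $\ln\Psi$ is Lipschitz.} For $0<t<\tau$, let $\mathcal A_t$ be the set of $\bm x\in[0,\infty)^{\mathcal I_j}$ with $\sum_i(x_i-t)_+\le\gamma-mt$. It is convex, contains $[0,\tau/M]^{\mathcal I_j}$, and is contained in $[0,\gamma]^{\mathcal I_j}$.

Let $d=|t-t'|$ and $\bm x\in\mathcal A_{t'}$. The vector with entries $(x_i-md)_+$ lies in $\mathcal A_t$. Indeed, if $t<t'$, no term of the sum increases, while the right side does. If $t>t'$, the right side decreases by $md$, and the sum either decreases by at least $md$ or becomes zero. Hence
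\[
\mathcal A_{t'}\subset\mathcal A_t+[0,md]^{\mathcal I_j}\subset\rho\mathcal A_t,\qquad\rho=1+Mmd/\tau .
\]
A change of variables and \eqref{eq:slope} give $\Prb(\rho\mathcal A_t)\le\rho^Me^{Ma\gamma(\rho-1)}\Prb(\mathcal A_t)\le e^{\Lambda(\rho-1)}\Prb(\mathcal A_t)$. So $\ln\Psi$ has Lipschitz constant at most $\Lambda Mm/\tau+a\le2\Lambda^3/\tau$.

\emph{Step 2: construction.} We use a three-point search like that of \cite{belloni}. Start with $J=(0,\tau)$. Let $t_1<t_2<t_3$ divide $J$ into quarters, and let $\psi=\max_i\hat\Psi(t_i)$. Apply the first rule that fits.
\begin{enumerate}
\item If $|J|\le\tau/(2\Lambda^3)$, or if $\min\{\hat\Psi(t_1),\hat\Psi(t_3)\}\ge\psi/10$, set $E=10^3\psi$ on $J$ and stop.
\item If $\hat\Psi(t_1)<\psi/10$, set $E=10\hat\Psi(t_1)$ on the first quarter, remove that quarter from $J$, and repeat.
\item Otherwise, do the same with $t_3$ and the last quarter.
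\end{enumerate}
There are $\Oh(\ln\Lambda)$ rounds, each of cost $\Oh(M\ln\Lambda)$. Summing over $j$ gives the stated cost.

\emph{Step 3: the removed quarters.} Under rule 2, Proposition~\ref{prop:saddle} gives $\Psi(t_1)<\max\{\Psi(t_2),\Psi(t_3)\}$. By log-concavity, $\Psi\le\Psi(t_1)$ on the first quarter and $\Psi\ge\Psi(t_1)$ on the second. So $\hat\Psi\le E\le100\Psi(t_1)$ on the removed quarter. Rule 3 is symmetric.

Let $l_n$ be the length removed in round $n$, and let $y_n$ be the value of $\Psi$ at the cut. Then $|\{\Psi\ge y_n\}|\ge l_n$ and $l_{n+1}=3l_n/4$. Therefore
\[
\sum_nl_ny_n=\int_0^\infty\sum_{n:\,y_n>y}l_n\,dy\le\int_0^\infty4\,|\{\Psi>y\}|\,dy=4P_j .
\]
The removed quarters thus contribute at most $400P_j$ to $Z_j$.

\emph{Step 4: the last interval.} In both stopping cases, $\Psi(t_i)\in[\psi/100,\psi]$ for $i=1,2,3$. This follows from Proposition~\ref{prop:saddle}, together with Step 1 in the first case and log-concavity in the second. Hence $\Psi\ge\psi/100$ on $[t_1,t_3]$. Extrapolating the concave function $\ln\Psi$ by one quarter from two adjacent points gives $\Psi\le100\psi$ on $J$. So $\hat\Psi\le E$ on $J$, and $\int_JE=10^3\psi|J|\le2\cdot10^5P_j$.

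\section{Proof of Proposition~\ref{prop:wis}}\label{app:wis}

Throughout, $\bm X$ has the nominal law, and terms with a zero weight are omitted.

\emph{Step 1: unbiasedness.} The constraint $t\in W(\bm X^{[r]})$ is equivalent to $S_r\le b$ and $X_k^{[r]}\le t+b-S_r$. The weight $w_r$ is $f_j(t)$ times the likelihood ratio of the sampled coordinates. So, for measurable $\varphi\ge0$,
\[
\E\big[w_r\varphi(\bm X^{[r]})\mid j,t\big]=f_j(t)\,\E\big[\varphi(\bm X)\mathbf 1_{\{t\in W(\bm X)\}}\mid X_j=t\big],
\]
with no conditioning on the right if $j=0$. The pair $(j,t)$ has density $E_0(t)/(2Z_0)$ for $j=0$, and $E_j(t)/(2Z_+)$ for $j\ge1$. Integrating over $t$ and summing over $j$ gives, for any weights $\alpha_r\ge0$ that depend only on $(j,t)$ and sum to one,
\begin{equation}\label{eq:identity}
\E\Big[\sum_r\frac{\alpha_rw_r}{E_j(t)}\,\varphi(\bm X^{[r]})\Big]=\E\big[\varphi(\bm X)D(\bm X)\big].
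\end{equation}
We have $\sum_rp_r=1$, and $D>0$ exactly on $\mathcal S$. Taking $\alpha_r=p_r$ and $\varphi=\mathbf 1_{\mathcal S}/D$ gives $\E\hat\ell_{\rm WIS}=P$.

\emph{Step 2: averaging over $r$.} Let $\mathcal F_r$ be generated by $j$, $t$ and $\bm X^{[r]}$, and put $u_r=p_0+\dots+p_r$. Given $r$ and $r'$, let $\mathcal B$ consist of $k$ and the indices $i_l$ with $\min(r,r')<l\le\max(r,r')$. Then $s_{\mathcal B}^2/s^2=p_0+|u_r-u_{r'}|$.

The vectors $\bm X^{[r]}$ and $\bm X^{[r']}$ agree outside $\mathcal B$. Given $\mathcal F_r$, the coordinates of $\bm X^{[r']}$ in $\mathcal B\setminus\{k\}$ are independent with densities \eqref{eq:twist}. With $S=\sum_{i\in\mathcal I_j\setminus\mathcal B}(X_i^{[r]}-t)_+$, inequality \eqref{eq:block} gives
\begin{equation}\label{eq:cond}
\E[w_{r'}\mid\mathcal F_r]=f_j(t)\,\phi_{\mathcal I_j\setminus\mathcal B}\,e^{\theta S}F_{\mathcal B}(b-S)
\le\hat\Psi_j(t)\frac{s}{s_{\mathcal B}}
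\le\frac{E_j(t)}{\sqrt{p_0+|u_r-u_{r'}|}} .
\end{equation}
By the choice of $k$, we have $p_{r'}\le p_0$. So every $u\in(u_{r'}-p_{r'},u_{r'}]$ satisfies $|u-u_r|\le p_0+|u_r-u_{r'}|$. These intervals partition $(0,1]$, and hence
\begin{equation}\label{eq:sum}
\sum_{r'}\frac{p_{r'}}{\sqrt{p_0+|u_r-u_{r'}|}}\le\int_0^1\frac{du}{\sqrt{|u-u_r|}}\le2\sqrt2 .
\end{equation}
Write $D_r=D(\bm X^{[r]})$. From $2/(D_rD_{r'})\le D_r^{-2}+D_{r'}^{-2}$ and symmetry,
\[
\hat\ell_{\rm WIS}^2\le\frac1{E_j(t)^2}\sum_r\frac{p_rw_r}{D_r^2}\sum_{r'}p_{r'}w_{r'} .
\]
Condition the $r$th term on $\mathcal F_r$ and apply \eqref{eq:cond} and \eqref{eq:sum}. Then \eqref{eq:identity}, with $\varphi=\mathbf 1_{\mathcal S}/D^2$, yields
\begin{equation}\label{eq:second}
\E\hat\ell_{\rm WIS}^2\le2\sqrt2\,P\;\E[1/D(\bm X)\mid\mathcal S].
\end{equation}

\emph{Step 3: the window is rarely short.} Let $\bar\nu=\E[\nu(\bm X)\mid\mathcal S]=P_0/P>0$. By \eqref{eq:Pj}, $Z_0\le\eta P\bar\nu$ and $Z_+\le\eta MP$. Since $N\ge1$ on $\mathcal S$, we have there
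\begin{equation}\label{eq:Dlow}
1/D\le2\eta P\,\vartheta(\nu/\bar\nu),\qquad\vartheta(u)=\frac1{u+1/M}.
\end{equation}
The windows are sections of the convex set $\{(t,\bm x):t\ge0,\ L(t,\bm x)\le\gamma\}$, so $\nu$ is concave on $\mathcal S$. By (F1), the function $\bar G(u)=\Prb[\nu\ge u\bar\nu\mid\mathcal S]$ is log-concave. It satisfies $\bar G(0)=1$ and $\int_0^\infty\bar G=1$.

Thus $\bar G(u)-e^{-u}$ has integral zero and changes sign at most once, from positive to negative. As $\vartheta'$ is increasing, $\int_0^\infty\vartheta'(u)(\bar G(u)-e^{-u})\,du\le0$. This means that
\[
\E[\vartheta(\nu/\bar\nu)\mid\mathcal S]\le\int_0^\infty\frac{e^{-u}}{u+1/M}\,du\le\ln(M+1).
\]
The last step is the exponential integral bound $\int_0^\infty e^{-u}(u+x)^{-1}du<\ln(1+1/x)$ \cite[5.1.20]{as}. Together with \eqref{eq:second} and \eqref{eq:Dlow}, this proves the variance bound.

\emph{Step 4: cost.} Lines 1--3 take $\Oh(M\ln\Lambda)$ operations. Consecutive vectors $\bm X^{[r]}$ differ in at most two coordinates, and $S_r$ and $w_r$ are updated in $\Oh(1)$ operations. Keep the coordinates in a balanced search tree that stores subtree counts and sums. The function $L(\cdot,\bm X^{[r]})$ is convex and piecewise linear, with breakpoints at the coordinates. When $w_r>0$, the point $t$ is known to lie in the window. Each endpoint of the window and its rank among the coordinates are then found by one descent of the tree. So $D_r$ takes $\Oh(\ln M)$ operations, and $M\le\Lambda$.

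\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

Run Algorithm~\ref{alg:wis} for $r=0$ only. Reject if $w_0=0$, and otherwise accept $\bm X^{[0]}$ with probability
\[
\frac{w_0}{2\sqrt M\,Z_+E_j(t)D(\bm X^{[0]})}.
\]
This number is at most one. Indeed, $p_0\ge1/M$, so \eqref{eq:cond} with $r=r'=0$ gives $w_0\le\sqrt M E_j(t)$, while $D\ge1/(2Z_+)$ on $\mathcal S$.

By \eqref{eq:identity} with $\alpha_0=1$, a trial is accepted and falls in a set $\mathcal E$ with probability $\Prb(\{\bm X\in\mathcal E\}\cap\mathcal S)/(2\sqrt MZ_+)$. The accepted vector therefore has the law of $\bm X$ given $\mathcal S$. The expected number of trials is $2\sqrt MZ_+/P\le2\eta M^{3/2}$, and each takes $\Oh(M\ln\Lambda)$ operations. Given $\bm X$, the phases of the $h_i$ are independent von Mises variables with centres $\arg\mu_i$ and concentrations $2|\mu_i|\sqrt{X_i}/\sigma_i^2$. Drawing them completes the sample.

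\section{Proof of Proposition~\ref{prop:awis}}\label{app:awis}

We identify $\mathbb C^M$ with $\mathbb R^{2M}$. Gradients, Hessians and covariances are taken in the real sense, so $\bm y^H\bm A_\beta\bm y$ has Hessian $2\bm A_\beta$. Put $\bar M=M+1$.

\emph{Step 1: moments of $q$.} The convex set $\mathcal K-\bm c$ contains the origin, so its dilates $\rho(\mathcal K-\bm c)$ increase with $\rho>0$. After a change of variables, this shows that
\[
\rho^{2M}\int_{\mathcal K-\bm c}\exp\big(-2\rho\re\bm g^H\bm y-\rho^2\bm y^H\bm A_\beta\bm y\big)\,d\bm y
\]
is nondecreasing in $\rho$. Differentiating at $\rho=1$ and using \eqref{eq:centre} gives $\E_{\Pi_\beta}[\bm y^H\bm A_\beta\bm y]\le M+1/2\le\bar M$. The matrices $\bm A-\bm I$ and $\bm A_\beta$ commute, and $0\preceq\bm A-\bm I\preceq\frac{\kappa-1}{\kappa_\beta}\bm A_\beta$. With (F3) and $\nabla q=2(\bm A-\bm I)\bm y$, we obtain
\begin{equation}\label{eq:qmoments}
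\E_{\Pi_\beta}q\le\frac{\kappa-1}{\kappa_\beta}\bar M,\qquad
\var_{\Pi_\beta}(q)\le2\Big(\frac{\kappa-1}{\kappa_\beta}\Big)^2\bar M .
\end{equation}

\emph{Step 2: contraction.} Bounds of this type are known for the proximal sampler \cite{ccsw}; we prove the one we need. Let $\bm y\sim\Pi_\beta$ and $\bm\xi\sim\CN(\bm G_\beta\bm y,\bm I)$. Since $\bm A_\beta+\bm G_\beta^2=\kappa_\beta\bm I$, the law of $\bm y$ given $\bm\xi$ is the second law in \eqref{eq:gibbs}. Thus $\mathcal G_\beta=\mathcal T^*\mathcal T$, where $\mathcal T\varphi=\E[\varphi(\bm y)\mid\bm\xi]$. In particular, $\mathcal G_\beta$ is reversible with respect to $\Pi_\beta$.

By (F3), $\cov(\bm y\mid\bm\xi)\preceq\bm I/(2\kappa_\beta)$. So the negative log-density of $\bm\xi$ has Hessian
\[
2\bm I-4\bm G_\beta\cov(\bm y\mid\bm\xi)\bm G_\beta\succeq2\bm A_\beta/\kappa_\beta\succeq2\bm I/\kappa_\beta .
\]
Also, $\nabla\mathcal T\varphi=2\bm G_\beta\cov(\bm y,\varphi\mid\bm\xi)$ and $\|\bm G_\beta\|^2\le\kappa_\beta-1$. By the Cauchy--Schwarz inequality, $\|\nabla\mathcal T\varphi\|^2\le2(\kappa_\beta-1)\var(\varphi\mid\bm\xi)/\kappa_\beta$. Applying (F3) to $\bm\xi$ gives
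\[
\var(\mathcal T\varphi)\le(\kappa_\beta-1)\,\E\var(\varphi\mid\bm\xi)=(\kappa_\beta-1)\big(\var\varphi-\var(\mathcal T\varphi)\big).
\]
Hence $\var(\mathcal T\varphi)\le(1-1/\kappa_\beta)\var\varphi$. Equivalently, $\mathcal G_\beta$ has norm at most $1-1/\kappa_\beta$ on the mean-zero functions of $L^2(\Pi_\beta)$.

\emph{Step 3: one annealing step.} From now on, the subscript $n$ stands for $\beta=n/T$. Put $\delta=(\kappa-1)/T$, so that
\[
\kappa_n=1+n\delta,\qquad21\,\delta\bar M(1+\ln\kappa)\le1,\qquad\kappa_{n+1}\le\tfrac{21}{20}\kappa_n .
\]
Let $r_n=\Pi_{n+1}/\Pi_n=\bar r_ne^{-q/T}$, where $\bar r_n=1/\E_{\Pi_n}e^{-q/T}\ge1$. Let $\chi_n$ be the standard deviation of $r_n$ under $\Pi_n$. Jensen's inequality and \eqref{eq:qmoments} give $r_n\le\bar r_n\le e^{\delta\bar M/\kappa_n}\le e^{1/(21\kappa_n)}$. Since $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$, \eqref{eq:qmoments} also gives $\chi_n\le\bar r_n\delta\sqrt{2\bar M}/\kappa_n$. With $\epsilon=2\delta\sqrt{\bar M}$, it follows that
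\begin{equation}\label{eq:onestep}
\bar r_n\chi_n\le\frac{\epsilon}{\kappa_n},\qquad
\Big(1-\frac1{\kappa_{n+1}}\Big)\bar r_n^{3/2}\le e^{-3/(4\kappa_n)}\le1-\frac1{2\kappa_n}.
\end{equation}

\emph{Step 4: the moments of $V$.} The law of $\bm y_n$, weighted by $\prod_{i<n}r_i(\bm y_i)$, is $\Pi_n$. This follows by induction, because $\mathcal G_n$ preserves $\Pi_n$. Hence $\E V=\prod_{n<T}\bar r_n^{-1}$, which is the ratio of normalizing constants in \eqref{eq:factor}. Also, $V/\E V=\prod_{n<T}r_n(\bm y_n)$.

Let $\varphi_n\Pi_n$ be the law of $\bm y_n$ weighted by $\prod_{i<n}r_i(\bm y_i)^2$. Then $\varphi_0=1$, and reversibility gives $\varphi_{n+1}=\mathcal G_{n+1}(r_n\varphi_n)$. Let $\zeta_n$ and $d_n$ be the mean and standard deviation of $\varphi_n$ under $\Pi_n$. Thus $\zeta_0=1$, $d_0=0$ and $\zeta_T=\E V^2/(\E V)^2$.

Under $\Pi_n$, the function $r_n^2$ has mean $1+\chi_n^2$ and standard deviation at most $2\bar r_n\chi_n$. By \eqref{eq:onestep},
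\[
\zeta_{n+1}=\E_{\Pi_n}[r_n^2\varphi_n]\le\Big(1+\frac{\epsilon^2}{\kappa_n}\Big)\zeta_n+\frac{2\epsilon}{\kappa_n}d_n .
\]
Next, write $r_n\varphi_n-\zeta_n=r_n(\varphi_n-\zeta_n)+\zeta_n(r_n-1)$. Step 2, the bound $\Pi_{n+1}\le\bar r_n\Pi_n$ and \eqref{eq:onestep} give
\begin{align*}
d_{n+1}&\le\Big(1-\frac1{\kappa_{n+1}}\Big)\|r_n\varphi_n-\zeta_n\|_{L^2(\Pi_{n+1})}
\le\Big(1-\frac1{\kappa_{n+1}}\Big)\bar r_n^{1/2}(\bar r_nd_n+\chi_n\zeta_n)\\
&\le\Big(1-\frac1{2\kappa_n}\Big)d_n+\frac{\epsilon}{\kappa_n}\zeta_n .
\end{align*}
Let $\zeta_n^*=\max_{i\le n}\zeta_i$. By induction, the second recursion gives $d_n\le2\epsilon\zeta_n^*$. The first then gives $\zeta_{n+1}^*\le(1+5\epsilon^2/\kappa_n)\zeta_n^*$. Since $\sum_{n<T}\delta/\kappa_{n+1}\le\ln\kappa$, we conclude that
\[
\ln\zeta_T\le20\,\delta\bar M\sum_{n<T}\frac{\delta}{\kappa_n}\le21\,\delta\bar M\ln\kappa\le1 .
\]
The factors $V$ and $\bar\ell_{\rm WIS}$ are independent. By \eqref{eq:factor}, $\hat\ell_{\rm AWIS}$ is unbiased and $1+\SCV\le2e$.

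\emph{Step 5: cost.} Since $\lambda_{\max}(\bm R)\ge1$, we have $\|\bm z\|^2\le\Lambda$ on $\mathcal K$. The quantities $\|\bar{\bm\mu}\|^2$, $\|\bm A\|$, $\|\bm G_\beta\|^2$ and $\kappa_\beta$ are also at most $\Lambda$. Let $\Lambda'$ be the value of $\Lambda$ for the independent channel in a move \eqref{eq:gibbs}. Then $\Lambda'\le\Lambda^{\Oh(1)}(1+\|\bm\xi-\bm G_\beta\bm y\|^2)$, where $\bm\xi-\bm G_\beta\bm y\sim\CN(\bm0,\bm I)$. Thus $\E\ln^2\Lambda'=\Oh(\ln^2\Lambda)$. For the channel that defines $\Pi_0$ and $P_{\rm ind}$, likewise $\Lambda'\le\Lambda^{\Oh(1)}$.

By Propositions~\ref{prop:envelope} and~\ref{prop:exact}, a move takes $\Oh(M^{5/2}\ln^2\Lambda)$ expected operations, including new envelopes and two matrix-vector products. The same bound covers $\bm y_0$ and $\bar\ell_{\rm WIS}$. Finally, $T=\Oh(\kappa M\ln\Lambda)$.

\section{Proof of Proposition~\ref{prop:uos}}\label{app:uos}

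Under \eqref{eq:spacings}, $H=\gamma\sum_iu_i$. So this linear map sends the simplex, of volume $1/M!$, bijectively onto $\{x_1\ge\dots\ge x_M\ge0,\ H\le\gamma\}$. Its determinant is $\gamma^M/(m!\,m^{M-m})$. Hence $\bm h$ is uniform on the outage set in $\mathbb C^M$, whose volume is $\pi^M\gamma^M/(m!\,m^{M-m})$.

This volume times the channel density at $\bm h$ is an unbiased estimator. The uniform law is invariant under a common rotation of the phases. Averaging over that rotation replaces $\exp(2\re\bm\mu^H\bm Q\bm h)$ by $I_0(2|\bm\mu^H\bm Q\bm h|)$, which gives \eqref{eq:uos}.

On the outage set, $\|\bm h\|^2\le M\gamma/m$. Since $1\le I_0(2x)\le e^{x^2}$, the estimator takes values in an interval $[l,le^\omega]$ with $l>0$. Therefore
\[
\SCV\le\frac{(le^\omega-P)(P-l)}{P^2}\le\frac{(e^\omega-1)^2}{4e^\omega}=\sinh^2(\omega/2).
\]
Drawing $\bm h$ takes $\Oh(M)$ operations, and the remaining cost is that of forming $\bm Q\bm h$.

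\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $f^*$ be the density of $\bm h/\sqrt\gamma$ given $\mathcal S$, and let $g$ be the proposal density in the same scale. By Jensen's inequality,
\[
\ln(1+\SCV)=\ln\E_{f^*}[f^*/g]\ge\E_{f^*}\ln(f^*/g).
\]
Among Gaussian densities, the right side is smallest when $g$ has the mean and covariance of $f^*$. It then equals the entropy of $g$ minus the entropy of $f^*$.

As $\gamma\to0$, $f^*$ converges uniformly to the uniform density on the outage set with threshold $1$. Its moments and entropy therefore converge. By Appendix~\ref{app:uos}, the limit has entropy $\ln(\pi^M/(m!\,m^{M-m}))$. By symmetry, \eqref{eq:spacings} and $\E u_i=1/(M+1)$, the matching Gaussian is $\CN(\bm0,(\varsigma/M)\bm I)$, whose entropy is $M\ln(\pi e\varsigma/M)$. This proves \eqref{eq:lower}.

For $m=1$, we have $\varsigma=M/2$. For $M=2m$, we have $\varsigma=\frac54\big(1-\frac3{10m+5}\big)$. In the latter case, $m!\ge(m/e)^m$ and Bernoulli's inequality show that the bound is at least
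\[
\Big(\frac{e\varsigma^2}4\Big)^m\ge\Big(\frac{25e}{64}\Big)^m\Big(1-\frac{6m}{10m+5}\Big)\ge\frac25\Big(\frac{25e}{64}\Big)^m .
\]

For PIS, $1+\SCV=\ell_2/P$, where $\ell_2$ is the probability of its conditioning event \cite{ghazal}. The volume formula of Appendix~\ref{app:uos} gives $\ell_2\sim e^{-\|\bm\mu\|^2}\gamma^M/(m!)^2$ and $P\sim e^{-\|\bm\mu\|^2}\gamma^M/(m!\,m^m)$. Their ratio tends to $m^m/m!$.

\end{document}
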